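# A Short Convergence Proof for Self-Healing Distributed Optimization with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donato Ridgley, Freeman, and Lynch gave linear matrix inequalities that certify the convergence rate of their algorithm SH-SVL with no packet loss, with synchronous loss, and with edgewise loss. We prove the three results together, with the same constants, by using one dissipation inequality twice. With zero input, the inequality shows that a square linear map is injective, and the inverse of this map supplies an optimal fixed point for all loss patterns at once. With the gradient error as input, it gives convergence at the certified rate, in mean square and almost surely.

## I. Introduction

Consider $n$ agents who communicate over a directed network, where agent $i$ holds a private cost $f_i$. Their common task is to find

$$
x_{\rm opt}=\arg\min_\theta\sum_{i=1}^n f_i(\theta) \tag{1}
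$$

from local gradients and messages that may fail to arrive. The SH-SVL algorithm [1], [2] is designed for this task. It is *self-healing*: its states need not lie in any prescribed subspace, so it can recover from a bad initialization or a fault. The main result of [1] is that feasibility of certain linear matrix inequalities (LMIs) guarantees linear convergence under random packet loss [1, Theorems 3 and 5]. This extends the lossless result [1, Theorem 2], which first appeared in [2].

Certificates of this kind come from the integral quadratic constraint (IQC) method of Lessard, Recht, and Packard [3]. The splitting into consensus and disagreement LMIs follows Sundararajan, Van Scoy, and Lessard [4], and the averaging over random modes follows Hu, Seiler, and Rantzer [5]. We use all three ideas.

In this literature, finding an optimal fixed point is usually a task separate from proving stability. It is an additional hypothesis in [4] and [6], and it takes the form of a regulator equation in [7] and [8]. The proof in [1], the only one we know for the packet-loss theorems, is organized in the same way. It shows that every lossless fixed point is optimal, constructs one from the pseudoinverse of the Laplacian, and carries it over to each loss model. These steps divide by three design parameters, whose nonvanishing is left implicit.

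In this paper we reverse the order and obtain the fixed point from the LMIs. One dimension count replaces all of those steps, with no pseudoinverse, connectivity argument, or condition on the parameters. The count is a version of the classical nonresonance argument in output regulation [9]. Our contribution is to observe that, for SH-SVL, a single square system serves every loss pattern and the rate certificate makes it nonsingular. The Lyapunov estimate itself is the standard one.

## II. Preliminaries and Main Results

### A. Notation and terminology

Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, $\Pi=\frac1n\mathbf 1\mathbf 1^\top$, and $J=I-\Pi$. Local variables are rows in $\mathbb R^{1\times d}$, and we stack them into matrices. Thus $\nabla F(x)$ has rows $\nabla f_i(x_i)$. Signals carry the Frobenius inner product and norm. For $T\succ0$, put $\|\xi\|_T^2=\langle\xi,T\xi\rangle$ and $\operatorname{cond}(T)=\lambda_{\max}(T)/\lambda_{\min}(T)$. A superscript $+$ marks the next time step.

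An edge $(i,j)\in\mathcal E$, with $i\ne j$, lets agent $i$ hear agent $j$. The Laplacian $\mathcal L$ satisfies $\mathcal L\mathbf 1=0$, and its off-diagonal entries vanish outside $\mathcal E$. Let $\sigma$ be the spectral norm of $J-\mathcal L$. For fixed $0<\mu\le L$, define

$$
s(x,u)=2\langle u-\mu x,\;Lx-u\rangle .
$$

### B. Assumptions

**(A1)** We have $\sum_i\nabla f_i(x_{\rm opt})=0$, and for all $i$ and $\theta$,

$$
s\big(\theta-x_{\rm opt},\,\nabla f_i(\theta)-\nabla f_i(x_{\rm opt})\big)\ge0 .
$$

**(A2)** The weights are balanced: $\mathbf 1^\top\mathcal L=0$.

Write $x^\star=\mathbf 1x_{\rm opt}$ and $u^\star=\nabla F(x^\star)$. Then $\Pi u^\star=0$ and $J\mathcal L=\mathcal LJ=\mathcal L$.

**Remark 1.** These are assumptions (A1) and (A3) of [1]. Our proof does not use the other two, strong connectivity and $\sigma<1$.

### C. Results

Whenever the LMIs of [1] hold with rate $\rho\in(0,1)$, Theorem 1 gives the following for each of the three channels.

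- **Optimal fixed point:** exactly one projected state is fixed under all loss patterns, and its output is $x^\star$.
- **Mean-square rate:** from any initial state, the mean squared error is at most $\operatorname{cond}(T)\rho^{2k}$ times its initial value, with the same matrix $T$ as in [1].
- **Almost sure rate:** with probability one, $\|x^k-x^\star\|=O(\rho^k)$.

## III. SH-SVL with Packet Loss

### A. Packet-loss protocol

The algorithm has real parameters $\alpha,\delta,\zeta,\eta$. Agent $i$ keeps states $w_{1i},w_{2i}$ and a memory $r_{ij}$ of the message $y_j$, for $j=i$ and for each $(i,j)\in\mathcal E$. One step is

$$
\begin{gathered}
y=\delta w_1+\eta w_2,\qquad v_i=\sum_j\mathcal L_{ij}r_{ij},\qquad x=w_1-v,\qquad u=\nabla F(x),\\
w_1^+=w_1-\alpha u-\zeta v,\qquad w_2^+=w_2+x,\qquad
r_{ij}^+=\begin{cases}y_j^+&\text{if received,}\\ r_{ij}+\eta x_i&\text{if lost.}\end{cases}
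\end{gathered}\tag{2}
$$

Let $\omega_k$ be the pattern of losses in the step from $k$ to $k+1$. The patterns are independent and identically distributed, according to one of three channels.

- **(N) No loss.** Always $r_{ij}=y_j$.
- **(S) Synchronous loss.** With probability $p_\ell$ all packets are lost, including each agent's packet to itself. Otherwise all arrive. The memories are initialized by a first reception, $r_{ij}^0=y_j^0$.
- **(E) Edgewise loss.** Always $r_{ii}=y_i$, and each edge fails independently with probability $p_\ell$. The initial edge memories are arbitrary.

### B. Projection onto the disagreement subspace

As in [1], we remove the drifting mean $m=\frac1n\mathbf 1^\top w_2$. Put $\hat w_2=w_2-\mathbf 1m$ and $\hat y=y-\eta\mathbf 1m$. Then (2) gives

$$
\hat y=\delta w_1+\eta\hat w_2,\qquad x=w_1-v,\qquad
w_1^+=w_1-\alpha u-\zeta v,\qquad \hat w_2^+=J(\hat w_2+x). \tag{3}
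$$

Since $\mathcal L\mathbf 1=0$, shifting all memories of agent $i$ by the same vector does not change $v_i$. In (S), a loss therefore leaves $v$ unchanged, so $v=\mathcal L\hat r$, where $\hat r$ is the value of $\hat y$ at the latest reception. In (E), put $\hat r_{ij}=r_{ij}-\eta m$ for $(i,j)\in\mathcal E$ and use $m^+=m+\frac1n\mathbf 1^\top x$. This gives the remaining equations:

| Channel | Formula for $v$ | Update if received | Update if lost |
|---|---|---|---|
| (N) | $v=\mathcal L\hat y$ | no memory | no memory |
| (S) | $v=\mathcal L\hat r$ | $\hat r^+=\hat y^+$ | $\hat r^+=\hat r$ |
| (E) | $v_i=\mathcal L_{ii}\hat y_i+\sum_{j:(i,j)\in\mathcal E}\mathcal L_{ij}\hat r_{ij}$ | $\hat r_{ij}^+=\hat y_j^+$ | $\hat r_{ij}^+=\hat r_{ij}+\eta(Jx)_i$ |

Let $\xi$ stack $w_1$, $\hat w_2$, and, when present, $\hat r$. Equation (3) and the table are linear in $(\xi,u)$, so they define matrices with

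$$
\xi^+=A_\omega\xi+B_\omega u,\qquad x=C\xi . \tag{4}
$$

Every run of (2) yields a trajectory of (4) with $u=\nabla F(x)$ and the same estimates $x^k$. From now on the state of (4) is arbitrary.

## IV. Stability and Convergence Rates

### A. The dissipation inequality

We write the LMIs of [1] as inequalities between quadratic forms. Throughout, $\rho\in(0,1)$, $P,Q\succ0$, and $\lambda_0,\lambda_1\ge0$.

For (N) and (S) the variables are scalars. In (S), let $z=(a,b,c)^\top$. In (N), let $z=(a,b)^\top$ and set $c=\delta a+\eta b$. Define two successors of $z$ by

$$
z_p^+:\ (a^+,b^+)=(a-\alpha u,\;0),\qquad
z_q^+:\ (a^+,b^+)=(a-\alpha u-\zeta v,\;a+b-v).
$$

In (S), the third entry of each successor is $\delta a^++\eta b^+$ on reception and $c$ on loss. The LMIs of [1, Theorems 2 and 3] say that, for all $z,u,v$,

$$
\mathbb E\|z_p^+\|_P^2+\lambda_0s(a,u)\le\rho^2\|z\|_P^2, \tag{5}
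$$

$$
\mathbb E\|z_q^+\|_Q^2+\lambda_0s(a-v,u)+\lambda_1\big(\sigma^2c^2-(c-v)^2\big)\le\rho^2\|z\|_Q^2 . \tag{6}
$$

The forms multiplying $\lambda_0$ and $\lambda_1$ are those of the matrices $M_0$ and $M_1$ in [1]. For these two channels, put $T=P\otimes\Pi+Q\otimes J$, which is positive definite.

For (E), the matrix $P$ has order $2n+|\mathcal E|$, and we put $T=P$. The LMI of [1, Theorem 5] is inequality (7) below with $d=1$.

**Remark 2.** In (E) we take $A_\omega,B_\omega$ to be the coefficient matrices of the algorithm, as [1] intends. The displayed formulas there contain misprints. In particular, the projected loss update omits a factor $\eta$, and the lost-edge rows of $A_\omega$ have the signs of $w_1+v$ in place of $x=w_1-v$.

**Lemma 1.** *Assume (A2) and the LMIs for the given channel. Then, for all $\xi$ and $u$,*

$$
\mathbb E\|A_\omega\xi+B_\omega u\|_T^2+\lambda_0s(C\xi,u)\le\rho^2\|\xi\|_T^2 . \tag{7}
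$$

*Proof.* In (E), sum the LMI over the $d$ columns.

Otherwise $v=\mathcal Lh$, where $h=\hat y$ in (N) and $h=\hat r$ in (S), and so $\Pi v=0$. Let $\Pi$ and $J$ act on each block of $\xi$. At each of the $nd$ entries, apply (5) to $(\Pi\xi,\Pi u)$ and (6) to $(J\xi,Ju,v)$. By (3) and the table, the successors are $\Pi\xi^+$ and $J\xi^+$, and the first arguments of $s$ are $\Pi x$ and $Jx$.

Add all these inequalities. Because $\Pi$ and $J$ are complementary orthogonal projections, the result is (7) with the extra term

$$
\lambda_1\big(\sigma^2\|Jh\|^2-\|Jh-v\|^2\big)
$$

on the left. This term is nonnegative, since $Jh-v=(J-\mathcal L)Jh$. ∎

### B. Existence of an optimal fixed point

**Lemma 2.** *Assume (A1), (A2), and (7). There is a state $\xi^\star$ such that $C\xi^\star=x^\star$ and $A_\omega\xi^\star+B_\omega u^\star=\xi^\star$ for every $\omega$.*

*Proof.* Call a state *fresh* if $\Pi\hat w_2=0$ and every memory equals the current message, meaning $\hat r=\hat y$ in (S) and $\hat r_{ij}=\hat y_j$ in (E). Fresh states are parameterized linearly by

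$$
(w_1,\hat w_2)\in W=\mathbb R^{n\times d}\times\{g\in\mathbb R^{n\times d}:\Pi g=0\}.
$$

In every channel, a fresh state has $v=\mathcal L\hat y$ and hence $\Pi v=0$. Thus

$$
\Phi(w_1,\hat w_2)=(x,\zeta v)
$$

is a linear map from $W$ to itself. Moreover, for a fresh state $\xi$,

$$
Jx=0\ \text{ and }\ \zeta v=-\alpha u
\quad\Longrightarrow\quad
A_\omega\xi+B_\omega u=\xi\ \text{ for every }\omega. \tag{8}
$$

Indeed, (3) leaves $w_1$, $\hat w_2$, and $\hat y$ unchanged. A received packet then rewrites the stored value, and a lost packet adds zero to it.

If $\Phi$ vanishes at a fresh state $\xi$, then $C\xi=0$ and (8) applies with $u=0$. Inequality (7) becomes $\|\xi\|_T^2\le\rho^2\|\xi\|_T^2$, so $\xi=0$. Hence $\Phi$ is injective, and therefore onto.

Since $\Pi u^\star=0$, the pair $(x^\star,-\alpha u^\star)$ lies in $W$. Let $\xi^\star$ be the fresh state that $\Phi$ maps to this pair, and apply (8) with $u=u^\star$. ∎

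**Remark 3.** For $n\ge2$, bijectivity of $\Phi$ forces $\zeta\eta\ne0$ and $\operatorname{rank}\mathcal L=n-1$. The conditions behind the explicit construction in [1] are thus consequences of the LMIs, which is why we never have to check them.

### C. Convergence

**Theorem 1** ([1, Theorems 2, 3, and 5]). *Assume (A1), (A2), and the LMIs for channel (N), (S), or (E). Then system (4) with $u=\nabla F(x)$ has exactly one state $\xi^\star$ that is fixed under every loss pattern, and $C\xi^\star=x^\star$. For every initial state $\xi^0$ and all $k\ge0$,*

$$
\mathbb E\|\xi^k-\xi^\star\|^2\le\operatorname{cond}(T)\,\rho^{2k}\,\|\xi^0-\xi^\star\|^2, \tag{9}
$$

*and $\sup_k\rho^{-k}\|\xi^k-\xi^\star\|$ is almost surely finite. Consequently, the estimates of SH-SVL satisfy $\mathbb E\|x^k-x^\star\|^2=O(\rho^{2k})$ and, almost surely, $\|x^k-x^\star\|=O(\rho^k)$. In (N) these bounds are deterministic.*

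*Proof.* Take $\xi^\star$ from Lemmas 1 and 2. By linearity, the errors $\xi^k-\xi^\star$, $u^k-u^\star$, and $x^k-x^\star$ satisfy (4). By (A1), $s(x^k-x^\star,u^k-u^\star)\ge0$.

Put $Z_k=\rho^{-2k}\|\xi^k-\xi^\star\|_T^2$, a random variable with finitely many values. Since $\omega_k$ is independent of the earlier patterns, (7) gives

$$
\mathbb E[Z_{k+1}\mid\omega_0,\dots,\omega_{k-1}]\le Z_k . \tag{10}
$$

Hence $\mathbb EZ_k\le Z_0$, and bounding $T$ by its extreme eigenvalues gives (9). Applying (9) to a constant trajectory proves uniqueness of $\xi^\star$.

For the almost sure rate we use Ville's stopping argument [10]. Fix $t>0$, and let $\tau$ be the first $k$ with $Z_k>t$, or $\infty$ if there is none. The event $\{\tau>k\}$ is determined by $\omega_0,\dots,\omega_{k-1}$, so (10) also holds for the stopped sequence $Z_{\min(k,\tau)}$. Therefore

$$
t\,\mathbb P(\tau\le k)\le\mathbb EZ_{\min(k,\tau)}\le Z_0 .
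$$

Letting $k\to\infty$ gives $\mathbb P(\sup_kZ_k>t)\le Z_0/t$. As $t$ is arbitrary, $\sup_kZ_k$ is almost surely finite. The claims about $x^k$ follow from $x^k-x^\star=C(\xi^k-\xi^\star)$. ∎

**Remark 4.** In [1], almost sure convergence is deduced from (9) by Markov's inequality and the Borel–Cantelli lemma. That method gives every almost sure rate larger than $\rho$. The stopping argument gives $\rho$ itself.

## V. Summary and Future Work

We derived the three convergence theorems for SH-SVL from inequality (7). At zero input it yields the optimal fixed point, and along trajectories it yields the rate.

The map $\Phi$ does not depend on the channel, so the same dimension count may be useful for certificates that cover Markovian losses or asynchronous updates.

## References

[1] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization with packet loss," arXiv:2308.07246, 2023.

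[2] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

[3] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[4] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 4, pp. 1597–1608, 2020.

[5] B. Hu, P. Seiler, and A. Rantzer, "A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints," in *Proc. Conf. Learning Theory*, 2017, pp. 1157–1189.

[6] A. Karakai, J. Eising, A. Martinelli, and F. Dörfler, "Convergence analysis of distributed optimization: A dissipativity framework," arXiv:2510.27645, 2025.

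[7] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795, 2026.

[8] J. Miller, F. Jakob, C. Scherer, and A. Iannelli, "Analysis and synthesis of switched optimization algorithms," arXiv:2510.21490, 2025.

[9] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, no. 3, pp. 486–505, 1977.

[10] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.
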